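# Optimal Width of Kernel Decompositions in Padded Deep CNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many channels are needed to replace a $(2k+1)\times(2k+1)$ convolution by $3\times3$ convolutions on a whole $d\times d$ image, boundary included. He, Li, and Xu showed that $(2k-1)^2$ hidden channels suffice for any number of outputs. For constant and replication padding, we prove that the optimal number is exactly $k^2$ for odd $k$ and lies between $k^2$ and $k^2+5$ for even $k$. The lower bound is asymptotically $9/4$ times the dimension count, and it holds for every depth and activation function. We also find the order of the best $L^2$ error of narrower zero-padded ReLU networks. It has sharp transitions at the widths $\frac49k^2$, $\frac23k^2$, and $k^2$, where the interior, the edges, and the corners of the image become exact in turn. Furthermore, the optimal width for reflection padding lies strictly between those for periodic and zero padding when $k$ is large.

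## 1 Introduction

Our aim is to find the optimal form of the kernel decomposition theorem of He, Li, and Xu [4], on which their approximation theory for two-dimensional convolutional neural networks (CNNs) rests. That theorem writes a kernel of size $(2k+1)\times(2k+1)$, with one input channel and any number of output channels, as a composition of $k$ kernels of size $3\times3$ with at most $(2k-1)^2$ hidden channels. The identity holds at every pixel, even though each layer pads its input anew.

Decompositions of large kernels have been studied from several directions. In [11], the author factors polynomials to decompose one-dimensional filters with a single channel. In [7], the authors show that a single channel cannot represent all filters in higher dimensions. In [8], the singular value decomposition is used to expand a two-dimensional filter into parallel cascades of small kernels. Padding is central to [5], where zero-padded CNNs with $c_{\rm in}+c_{\rm out}+2$ channels are shown to be universal, and to [1], where its boundary artifacts are observed in trained networks.

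The standard lower bound is a dimension count, of the kind used in [6, Lemma 10]. If the last hidden layer has $w$ channels, an output pixel sees $9w$ numbers, and so $w\ge(2k+1)^2/9$. To our knowledge, the gap between this count and $(2k-1)^2$ has remained open for constant padding.

First, we close this gap up to an additive constant. The key step is to pair the output with an eigenvector of the padded second difference, which sees all four corners of the image at the price of one. The optimal width $W(k)$ turns out to depend on the padding:

| Padding | Lower bound | Upper bound |
|---|---|---|
| periodic | $(2k+1)^2/9$ | $\lceil(2k+1)/3\rceil^2$ |
| reflection | $(2k+1)(3k+1)/12$ | $\frac9{16}k^2+O(k^{3/2})$ |
| constant or replication | $k^2$ | $k^2$ for odd $k$, and $k^2+5$ for even $k$ |

The first row is elementary and is included for comparison.

Second, we determine the order of the best squared $L^2$ error for zero-padded ReLU CNNs of arbitrary depth. As the width passes $\frac49k^2$, $\frac23k^2$, and $k^2$, this order drops from $k^2d^2$ to $k^2d$, then to $k^2$, and then to zero.

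Finally, we treat reflection padding, which is excluded in [4]. Here our bounds match asymptotically in one dimension but leave a factor of $9/8$ in two.

Section 2 contains the optimal decomposition theorem, Section 3 the approximation theorem, and Section 4 the results on reflection padding. Section 5 concludes.

## 2 Optimal decomposition of large convolutional kernels

In this section, we prove the first and last rows of the table. Throughout the paper, $k\ge2$, $d\ge2k+2$, $B_k=\{-k,\dots,k\}^2$, and $\Omega=[0,1]^{d\times d}$.

A padding extends $X\in\mathbb R^{d\times d}$ to a function $\widetilde X$ on $\mathbb Z^2$:

- **Constant padding:** $\widetilde X$ equals a fixed number outside the image. Zero padding is the case in which this number is $0$.
- **Periodic padding:** each index is reduced modulo $d$.
- **Replication padding:** each index is replaced by the nearest element of $\{1,\dots,d\}$.
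- **Reflection padding:** $\widetilde X$ is symmetric about $1$ and about $d$ in each index.

Define the padded shifts by $[T_sX]_m=\widetilde X_{m+s}$ for $m\in\{1,\dots,d\}^2$. We use the same notation in one dimension. A kernel $K\in\mathbb R^{c\times M\times(2k+1)\times(2k+1)}$ acts on data with $c$ channels by

$$[K*X]_q=\sum_{i=1}^c\sum_{s\in B_k}K_{i,q,s}\,T_sX_i,\qquad q=1,\dots,M.$$

Let $W(k)$ be the least $w$ such that every kernel $K$ of this size with one input channel, and any $M$, can be written as

$$K*X=P*S^{k-1}*\cdots*S^1*X\qquad\text{for all }X\in\mathbb R^{d\times d}.\tag{2.1}$$

Here all kernels on the right are $3\times3$, and each $S^\ell$ has at most $w$ output channels. It is enough to consider the *patch kernel*, whose outputs are $T_pX$ for $p\in B_k$, because linear combinations of outputs can be absorbed into $P$.

Our lower bounds use only the last layer. They apply whenever

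$$T_pX=P_p*Y(X)+b_p\qquad\text{for all }X\in\Omega,\ p\in B_k,\tag{2.2}$$

where $Y:\Omega\to\mathbb R^{w\times d\times d}$ is an **arbitrary map**, the $P_p$ are $3\times3$ kernels, and the $b_p$ are fixed images. A nonzero padding constant only changes the $b_p$. We may therefore assume in the lower bounds that every $T_s$ is linear.

For a test image $\Phi\in\mathbb R^{d\times d}$, put

$$r_j(\Phi)=\dim\operatorname{span}\{T_s^{\mathsf T}\Phi:s\in B_j\}.$$

Define $r_j(\phi)$ for $\phi\in\mathbb R^d$ in the same way. Since $T_s=T_{s_1}\otimes T_{s_2}$, we have $r_j(\phi\otimes\psi)=r_j(\phi)r_j(\psi)$.

**Lemma 2.1.** *If (2.2) holds, then $r_k(\Phi)\le w\,r_1(\Phi)$ for every $\Phi$.*

*Proof.* Let $\Psi_1,\dots,\Psi_{r_1(\Phi)}$ be a basis of $\operatorname{span}\{T_s^{\mathsf T}\Phi:s\in B_1\}$. Pair (2.2) with $\Phi$. Up to an additive constant, each function $\langle T_p^{\mathsf T}\Phi,X\rangle$ is then a linear combination of the $w\,r_1(\Phi)$ functions $\langle\Psi_j,Y_i(X)\rangle$. Independent linear functionals remain independent modulo constants on $\Omega$, and the claim follows. $\square$

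Testing with the single pixel $(k+1,k+1)$ gives the dimension count $9w\ge(2k+1)^2$. The next lemma provides better tests.

**Lemma 2.2.** *For zero padding, let $\phi$ be any of the orthonormal vectors*

$$\phi_m=\sqrt{\tfrac2{d+1}}\,\sin(m\theta),\qquad\theta=\tfrac{\pi j}{d+1},\quad j=1,\dots,d.\tag{2.3}$$

*For replication padding, let $\phi=(1,\dots,1)$. In both cases, $r_1(\phi)\le2$ and $r_k(\phi)\ge2k$.*

These are classical eigenvectors of second difference matrices [10].

*Proof.* Write $c_s(u)=\langle\phi,T_su\rangle$ for $u\in\mathbb R^d$.

**Zero padding.** The sine recurrence and the identities $\sin0=\sin((d+1)\theta)=0$ give

$$c_{s+1}(u)-2\cos\theta\,c_s(u)+c_{s-1}(u)=\phi_1\widetilde u_s+\phi_d\widetilde u_{d+1+s}.\tag{2.4}$$

The right side vanishes for $s=0$, so $r_1(\phi)\le2$.

We have $|\phi_1|=|\phi_d|\ne0$. Thus, for $0<|s|<k$, formula (2.4) produces the $2k-2$ coordinates

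$$u_1,\dots,u_{k-1},\qquad u_{d-k+2},\dots,u_d.$$

The coordinates $u_k$ and $u_{k+1}$ are not among them. The coefficients of $c_0$ and $c_1$ on these two coordinates have determinant

$$\phi_k^2-\phi_{k-1}\phi_{k+1}=\tfrac2{d+1}\sin^2\theta\ne0.$$

Hence $r_k(\phi)\ge2k$.

**Replication padding.** For $1\le s\le k$, telescoping gives

$$c_s-c_{s-1}=u_d-u_s,\qquad c_{-s}-c_{1-s}=u_1-u_{d+1-s}.$$

The two differences with $s=1$ sum to zero, so $r_1(\phi)\le2$. Discard one of them. The remaining $2k-1$ differences correspond to the edges of a tree on $2k$ pixels, and so they are independent. They all vanish on constant vectors, whereas $c_0$ does not. Hence $r_k(\phi)\ge2k$. $\square$

**Theorem 2.1.** *For constant or replication padding, (2.2) implies $w\ge k^2$.*

*Proof.* With $\Phi=\phi\otimes\phi$, Lemmas 2.1 and 2.2 give $4k^2\le4w$. $\square$

**Remark 1.** The patch kernel is not exceptional. For almost every kernel $K$ with $M$ outputs, the functionals $\langle\Phi,[K*X]_q\rangle$ span a space of dimension at least $\min\{M,4k^2\}$. By the same proof, almost every kernel with $M\ge4k^2$ requires $k^2$ channels.

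For the upper bounds, we compose shifts that never reverse direction, as in [4].

**Lemma 2.3.** *For constant or replication padding, $T_sT_p=T_{s+p}$ whenever $s_1p_1\ge0$ and $s_2p_2\ge0$. For periodic padding, this holds for all $s$ and $p$.*

*Proof.* If $m_i+s_i$ lies beyond one end of $\{1,\dots,d\}$, then $m_i+s_i+p_i$ lies beyond the same end. Thus, the intermediate padding does not change the value that is read. The periodic case is immediate. $\square$

**Theorem 2.2.** *For constant or replication padding,*

$$W(k)=k^2\quad\text{if $k$ is odd},\qquad k^2\le W(k)\le k^2+5\quad\text{if $k$ is even}.$$

*For periodic padding, $(2k+1)^2/9\le W(k)\le\lceil(2k+1)/3\rceil^2$.*

*Proof.* Only the upper bounds remain. By Lemma 2.3, one channel computes any $T_pX$ with $p\in B_{k-1}$ in $k-1$ layers.

**Periodic padding.** Choose $A\subset\{1-k,\dots,k-1\}$ with $\lceil(2k+1)/3\rceil$ elements such that $A+\{-1,0,1\}=\{-k,\dots,k\}$. Use the channels $T_pX$ for $p\in A^2$.

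**Odd $k$.** Take $A=\{0,\pm2,\dots,\pm(k-1)\}$, which has $k$ elements. Every integer in $[-k,k]$ equals $p+s$ with $p\in A$, $|s|\le1$, and $sp\ge0$. Thus, the channels $T_pX$ with $p\in A^2$ suffice.

**Even $k=2h$.** Abbreviate $T_{(a,b)}X$ to $[a,b]$. By the odd case, any collection of linear combinations of the $[a,b]$ with $(a,b)\in B_{k-1}$ can be placed in layer $k-1$, with at most $(k-1)^2$ channels in earlier layers.

We place there $[0,0]$ and the $4h$ channels $[\pm a,0]$, $[0,\pm a]$ with $a=1,3,\dots,k-1$. From these, the last layer obtains every $[a,b]$ in $B_k$ with $|a|\le1$ or $|b|\le1$. For the first quadrant, we add the following channels, where $1\le i,j\le h-1$:

1. $[2i,2j]$ for $i+j<h$;
2. $\frac12\big([2i,2j]+[2i-1,2j+1]\big)$ for $i+j=h$;
3. $[2i+1,2j+1]$ for $i+j\ge h$;
4. $[k-1,1]$.

These are $h^2-h+1$ channels. With their mirror images in the other quadrants, the total is $1+4h+4(h^2-h+1)=k^2+5$.

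Each $T_s$ is affine and so commutes with averages. Hence Lemma 2.3 applies to all four types of channel for $s\in\{0,1\}^2$. Among the points $(a,b)\in\{2,\dots,k\}^2$, type 1 yields those with $\lfloor a/2\rfloor+\lfloor b/2\rfloor<h$, and type 3 yields those with $\lceil a/2\rceil+\lceil b/2\rceil\ge h+2$. Every other point either lies in a block $\{2i,2i+1\}\times\{2j,2j+1\}$ with $i+j=h$, or equals $(2i,k+2-2i)$ with $1\le i\le h$.

We proceed by induction on $i=1,\dots,h-1$, with $j=h-i$. Type 2 yields the four sums

$$\begin{aligned}&[2i,2j]+[2i-1,2j+1],\\&[2i,2j+1]+[2i-1,2j+2],\\&[2i+1,2j]+[2i,2j+1],\\&[2i,2j+2]+[2i+1,2j+1].\end{aligned}$$

In each sum, the second term is already available. It comes from type 1, the previous block, the preceding sum, and type 3, respectively. When $i=1$, the first two come from the axis channels instead. We therefore obtain the $i$-th block and the point $(2i,k+2-2i)$. Type 4 yields the last point $(k,2)$. $\square$

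**Remark 2.** Tensor powers extend both bounds to $D$ spatial dimensions. For odd $k$, the optimal width under constant or replication padding is exactly $k^D$. This is asymptotically $(3/2)^D$ times the optimal width under periodic padding.

**Remark 3.** It is stated in [4] that the decomposition given there fails for replication padding. In fact it remains valid, because every product of shifts in it satisfies the condition of Lemma 2.3.

## 3 Approximation of large kernels by deep ReLU CNNs

In this section, we determine what can be achieved with fewer than $k^2$ channels under zero padding. Consider networks

$$f^0=X,\qquad f^\ell=\sigma(K^\ell*f^{\ell-1}+b^\ell\mathbf 1)\quad(1\le\ell<L),\qquad F(X)=K^L*f^{L-1}+b^L\mathbf 1.$$

Here $\sigma$ is the ReLU, the kernels are $3\times3$, each hidden layer has at most $w$ channels, and the depth $L\ge2$ is arbitrary. Define

$$E(w)=\inf_F\int_\Omega\sum_{p\in B_k}\|F_p(X)-T_pX\|^2\,dX,$$

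where $\|\cdot\|$ is the Frobenius norm. This is also the worst case of the best squared error over all kernels whose $M\times(2k+1)^2$ coefficient matrix has spectral norm at most one. Indeed, that matrix can be absorbed into the last layer.

We need three lemmas. The first is a quantitative form of Theorem 2.1. It uses the Eckart–Young theorem [2]: if $\operatorname{rank}H\le r$, then $\|G-H\|^2\ge\sum_{i>r}s_i(G)^2$, where $s_1(G)\ge s_2(G)\ge\cdots$ are the singular values of $G$.

**Lemma 3.1.** *We have $E(w)>0$ whenever $w<k^2$. Moreover, $12E(w)$ is at least each of*

$$(d-2k)^2\big((2k+1)^2-9w\big),\qquad\frac{d-2k}{16}\big((2k+1)(2k-2)-6w\big),\qquad\frac{(2k-2)^2-4w}{256}.$$

*Proof.* For $g\in L^2(\Omega)$, define $\Lambda g\in\mathbb R^{d\times d}$ by

$$[\Lambda g]_m=12\int_\Omega g(X)\big(X_m-\tfrac12\big)\,dX.$$

The map $\Lambda$ annihilates constants and sends $\langle V,X\rangle$ to $V$. Bessel's inequality gives $12\|g\|_{L^2}^2\ge\|\Lambda g\|^2$.

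For a test image $\Phi$, let $G_\Phi$ and $H_\Phi$ be the matrices with rows $T_p^{\mathsf T}\Phi$ and $\Lambda\langle\Phi,F_p\rangle$, respectively, indexed by $p\in B_k$. As in Lemma 2.1, $\operatorname{rank}H_\Phi\le w\,r_1(\Phi)$. For any orthonormal family of test images, twelve times the error of $F$ is at least $\sum_\Phi\|G_\Phi-H_\Phi\|^2$. Therefore,

$$12E(w)\ge\sum_\Phi\ \sum_{i>w\,r_1(\Phi)}s_i(G_\Phi)^2.\tag{3.1}$$

Since $\operatorname{rank}G_\Phi=r_k(\Phi)$, Lemma 2.2 gives the first assertion.

With the analogous one-dimensional matrices, we have $G_{\phi\otimes\psi}=G_\phi\otimes G_\psi$, so singular values multiply. We use two orthonormal families in $\mathbb R^d$.

- **The $d-2k$ coordinate vectors $\delta_n$ with $k<n\le d-k$.** Each has $r_1=3$, and $G_{\delta_n}$ has $2k+1$ singular values equal to $1$.
- **The $d$ sine vectors (2.3).** Each has $r_1\le2$. The relations (2.4) for $0<|s|<k$ define a matrix $\Delta$ of spectral norm at most $4$, and $\Delta G_\phi$ has $2k-2$ orthogonal rows of length $|\phi_1|$. Thus, $G_\phi$ has $2k-2$ singular values that are at least $|\phi_1|/4$. Also, $\sum_\phi\phi_1^2=1$, because these vectors form an orthonormal basis.

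The three bounds follow from (3.1) applied to the families $\{\delta_n\otimes\delta_{n'}\}$, $\{\phi\otimes\delta_n\}$, and $\{\phi\otimes\psi\}$. $\square$

The second lemma uses the familiar device of reserving channels for the input and for partial sums; see [3, 5].

**Lemma 3.2.** *Let $Y:\mathbb R^{d\times d}\to\mathbb R^{v\times d\times d}$ be linear, and let $P$ be a $3\times3$ kernel. Then $P*Y(X)$ is computed on $\Omega$ by a zero-padded ReLU CNN of width $v+3$.*

*Proof.* Using unit shifts, move a chosen pixel to $(1,1)$, then to $(d,d)$, and then to any desired position. This erases all other pixels. Thus, every linear map of the image is a linear combination of products of unit shifts.

Use one channel to retain $X$, one to compute these products in turn, and one to hold $\mathbf 1$. The other $v$ channels start at $\beta\mathbf 1$ and accumulate the terms of $Y_1,\dots,Y_v$. For large $\beta$, all channels are nonnegative on $\Omega$, so $\sigma$ acts as the identity. The last layer applies $P$ to the differences between the accumulators and $\beta$ times the constant channel. $\square$

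The third lemma shows that about $\frac23k^2$ channels make all four edges exact, except near the corners. The idea is to obtain each output as a difference of two channels. A common field can then be added to the channels without changing the outputs. We choose this field so that the values replaced by the padding are already zero.

**Lemma 3.3.** *Let $t\ge1$ be an integer, and let $d\ge6t+4$. If*

$$w\ge3+3(t+1)^2\left\lceil\frac12\left\lceil\frac{2k+1}{3t}\right\rceil^2\right\rceil,\tag{3.2}$$

*then $E(w)\le36(3t+2)(2k+1)^2$.*

*Proof.* Put $Q=\{1,\dots,3t\}^2$. Cover $B_k$ by $\lceil(2k+1)/(3t)\rceil^2$ translates of $Q$, and arrange them in pairs, repeating one if necessary. We treat each pair $o_1+Q$, $o_2+Q$ separately. For $n\in\mathbb Z^2$, set

$$X^0(n)=0,\qquad X^1(n)=\widetilde X_{n+o_1},\qquad X^2(n)=\widetilde X_{n+o_2}.$$

For $0\le j\le3t+1$, give the two integers $j$ and $d+1+j$ the color $j\bmod3$. Leave all other integers uncolored. Let $\chi(n)$ be the color of $n_1$ if it has one. Otherwise, let $\chi(n)$ be the color of $n_2$, or $0$ if $n_2$ is also uncolored.

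We use one channel for each $p\in\{0,\dots,3t+1\}^2$ with $p_1\equiv p_2\pmod3$. There are at most $3(t+1)^2$ such points. With $r=p_1\bmod3$, define

$$Y_p(m)=X^r(m+p)-X^{\chi(m+p)}(m+p),\qquad m\in\mathbb Z^2.\tag{3.3}$$

The channel holds the restriction of $Y_p$ to the image.

For $q\in Q$ and $r\in\{0,1,2\}$, let $p^r$ be the unique point of $q+B_1$ that is congruent to $(r,r)$ modulo $3$. Then, for $r=1,2$,

$$Y_{p^r}(m+q-p^r)-Y_{p^0}(m+q-p^0)=\widetilde X_{m+q+o_r}.$$

We take the left side, evaluated with zero padding, as the output for the shift $q+o_r$. It is correct at $m$ provided that (3.3) vanishes at all neighbors $m'$ of $m$ that lie outside the image. There are two cases in which (3.3) vanishes.

- If $m'_1\in\{0,d+1\}$, then $m'_1+p_1$ has the color $p_1\bmod3$. Hence $Y_p(m')=0$.
- If $m'_2\in\{0,d+1\}$ and $3t+2\le m'_1\le d-3t-1$, then $m'_1+p_1$ is uncolored, and $m'_2+p_2$ has the color $p_2\bmod3=p_1\bmod3$. Again, $Y_p(m')=0$.

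Thus, an error can occur only if $m_2\in\{1,d\}$ and either $m_1\le3t+2$ or $m_1\ge d-3t-1$. There are at most $4(3t+2)$ such pixels. Since $|Y_p|\le1$ for $X\in\Omega$, each error is at most $3$ in absolute value. Lemma 3.2 completes the proof. $\square$

These lemmas give the approximation theorem. Below, $\asymp$ denotes equality up to positive factors that depend only on $\gamma$.

**Theorem 3.1.** *Fix $\gamma>0$, and let $w=\lfloor\gamma k^2\rfloor$. For all sufficiently large $k$ and all $d\ge4k$,*

$$E(w)\asymp\begin{cases}k^2d^2,&\gamma<\frac49,\\[2pt]k^2d,&\frac49<\gamma<\frac23,\\[2pt]k^2,&\frac23<\gamma<1,\end{cases}$$

*and $E(w)=0$ for $\gamma>1$. Moreover, for every odd $k$ and every width $w$, we have $E(w)=0$ if and only if $w\ge k^2$.*

*Proof.* All the lower bounds follow from Lemma 3.1. We turn to the upper bounds.

For $\gamma<\frac49$, take $F=0$.

For $\gamma>\frac49$, use the periodic construction of Theorem 2.2 with zero padding. Its hidden channels are nonnegative, so $\sigma$ has no effect. For $s\in B_1$, the images $T_sT_pX$ and $T_{s+p}X$ differ only on the outermost pixels, and by at most $1$. Hence $E(w)\le4d(2k+1)^2$.

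For $\gamma>\frac23$, fix $t$ with $\frac23(1+1/t)^2<\gamma$. The right side of (3.2) is $\frac23(1+1/t)^2k^2+O_t(k)$, so Lemma 3.3 applies for large $k$.

Finally, all hidden channels in the exact constructions of Theorem 2.2 are nonnegative on $\Omega$. These constructions are therefore ReLU CNNs with error zero. $\square$

In particular, additional depth cannot remove the boundary errors below these thresholds. The proof of Lemma 3.1 uses only the width of the tensor to which the final convolution is applied. Its bounds thus also hold when that tensor is produced by a ResNet, an MgNet, or a network with pooling.

## 4 Decomposition with reflection padding

In this section, we prove the middle row of the table. We again store boundary data for one channel in other channels. Here this can be done without any error, using the following one-dimensional lemma. Recall that $[T_{-1}u]_1=u_2$ under reflection padding.

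**Lemma 4.1.** *Let $d\ge t+2$. For $i=1,\dots,t$, let $f_i,g_i\in\mathbb R^d$ satisfy $g_i(m)=f_i(m+1)$ for all $m<d$. Define*

$$u_0=0,\quad u_i=T_{-1}u_{i-1}+f_i,\qquad\text{and then}\qquad v_t=u_t,\quad v_{i-1}=T_1v_i-g_i.\tag{4.1}$$

*Then $f_i=v_i-T_{-1}v_{i-1}$ and $g_i=T_1v_i-v_{i-1}$ for all $i$.*

*Proof.* The second identity holds by definition. Put $e_i=v_i-u_i$. Subtracting the two recursions gives $e_i(m+1)=e_{i-1}(m)$ for $m<d$. Since $e_t=0$, it follows that $e_i(m)=0$ whenever $m+t-i\le d$. In particular, $e_i(1)=0=e_{i-1}(2)$. Hence $e_i=T_{-1}e_{i-1}$, which gives the first identity. $\square$

Thus, a single layer recovers $2t$ outputs from the $t+1$ channels $v_0,\dots,v_t$.

**Theorem 4.1.** *For reflection padding, the decomposition (2.1) always exists, and*

$$\frac{(2k+1)(3k+1)}{12}\le W(k)\le\frac9{16}k^2+O(k^{3/2}).$$

*The lower bound holds for every representation (2.2).*

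*Proof.* **Lower bound.** We begin in one dimension. Let

$$\phi^+=(\tfrac12,1,\dots,1,\tfrac12),\qquad\phi^-_m=(-1)^m\phi^+_m,\qquad c_s^\pm(u)=\langle\phi^\pm,T_su\rangle.$$

The sum $c_s^++c_{-s}^+$ is the sum of $\widetilde u$ over one period, so it equals $2c_0^+$. For $1\le s\le k$, telescoping gives

$$2(c_s^+-c_{s-1}^+)=u_{d-s}+u_{d-s+1}-u_s-u_{s+1}.$$

These $k$ differences form a triangular system on the coordinates $u_2,\dots,u_{k+1}$, and they vanish on constant vectors. Hence $c_0^+,\dots,c_k^+$ are independent. Reflection preserves the parity of an index, so $c_s^-(u)=(-1)^sc_s^+(u')$, where $u'_m=(-1)^mu_m$. For either sign, we conclude that

$$c_{-1}^\pm\mp2c_0^\pm+c_1^\pm=0\tag{4.2}$$

and that

$$\sum_{|s|\le k}\kappa_sc_s^\pm=0\quad\Longrightarrow\quad\kappa_s=\kappa_{-s}\text{ for all }s.\tag{4.3}$$

Now assume (2.2). For $K\in\mathbb R^{B_k}$, put $P(K)=\sum_pK_pP_p\in\mathbb R^{w\times3\times3}$. Then $K*X-P(K)*Y(X)$ is constant on $\Omega$. Evaluation at the pixel $(k+1,k+1)$ shows that the linear map $K\mapsto P(K)$ is injective.

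Let $N_\pm$ be the space of those $K$ for which each of the $3w$ vectors $P(K)_{i,\cdot,s_2}\in\mathbb R^3$ is a multiple of $(1,\mp2,1)$. Each $N_\pm$ has codimension at most $6w$, and $N_+\cap N_-=\{0\}$.

If $K\in N_\pm$, then (4.2) shows that the linear functional $\langle\phi^\pm\otimes\delta_{k+1},K*X\rangle$ is constant on $\Omega$, and hence zero. Different values of $s_2$ involve different columns of $X$, so (4.3) gives $K_{s_1,s_2}=K_{-s_1,s_2}$. The kernels with this symmetry form a space of dimension $(k+1)(2k+1)$. Therefore,

$$2\big((2k+1)^2-6w\big)\le(k+1)(2k+1),$$

which is the lower bound.

**Upper bound.** It suffices to compute $T_{-k},\dots,T_k$ by a one-dimensional network of depth $k$ and width $\frac34k+O(\sqrt k)$. The tensor square of that network computes the patch kernel.

Let $C=T_1+T_{-1}$. An even filter preserves the symmetries of $\widetilde u$. Thus, $C^j$ and $T_1C^j$ are the padded convolutions whose coefficients are those of $(z+z^{-1})^j$ and $z(z+z^{-1})^j$. For $j\le k$ and $j<k$, respectively, these Laurent polynomials form a basis of the span of $z^{-k},\dots,z^k$. It is therefore enough to obtain

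$$C^ju\quad(0\le j\le k),\qquad T_1C^ju\quad(0\le j<k).\tag{4.4}$$

Put $t=\lfloor\sqrt k\rfloor$ and $n=\max\{0,\lfloor(k-2t-2)/(4t)\rfloor\}$. For each $0\le j<k$ that is even or at least $4nt$, use a channel that holds $C^{\min\{j,\ell\}}u$ in layer $\ell$. These $k-2nt$ channels give everything in (4.4), except $T_1C^ju$ for odd $j<4nt$.

For $1\le i\le nt$, define

$$\alpha_i=C^{4i-3}u,\qquad\beta_i=C^{4i-1}u,\qquad f_i=T_{-1}\alpha_i+\beta_i,\qquad g_i=\alpha_i+T_1\beta_i.$$

Then $g_i(m)=f_i(m+1)$ for $m<d$, and the missing outputs are

$$T_1\alpha_i=C\alpha_i+\beta_i-f_i,\qquad T_1\beta_i=g_i-\alpha_i.$$

Split the indices $i$ into $n$ groups of size $t$. By Lemma 4.1, $t+1$ further channels per group supply all the $f_i$ and $g_i$.

It remains to compute these further channels in time. All even powers $C^ju$ with $j<4nt$ are present from layer $4nt$ on. From them, any pair $\alpha_i,\beta_i$ can be loaded into two auxiliary channels in one layer. The next layer can perform one step of (4.1) while loading the pair for the following step. All groups run in parallel, and they finish by layer $4nt+2t+1$, which is at most $k-1$ when $n>0$. The total width is at most

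$$k-2nt+n(t+3)=\tfrac34k+O(\sqrt k).\qquad\square$$

**Remark 4.** In one dimension, the same lower bound argument gives $2(2k+1-2w)\le k+1$, that is, $w\ge(3k+1)/4$. The optimal one-dimensional widths are therefore asymptotic to $\frac23k$, $\frac34k$, and $k$ for periodic, reflection, and constant padding, respectively.

## 5 Conclusion

Under constant padding, the width $(2k-1)^2$ in the decomposition theorem of [4] can be reduced to $k^2+O(1)$ and no further, whatever the depth or activation function. Below this width, the best $L^2$ error of zero-padded ReLU CNNs passes through three regimes, governed by the interior, the edges, and the corners of the image. For large kernels, reflection padding needs fewer channels than zero padding and more than periodic padding.

These results concern networks whose output is a whole image. The scalar-valued approximation theorem of [4] reads only a central pixel, so the lower bound $k^2$ does not apply to it.

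We have not determined the additive constant for even $k$, the order of $E(w)$ at the critical ratios $\frac49$ and $\frac23$, or the leading constant for reflection padding in two dimensions. The last of these lies between $\frac12$ and $\frac9{16}$.

## References

[1] Alsallakh, B., Kokhlikyan, N., Miglani, V., Yuan, J., Reblitz-Richardson, O.: Mind the pad – CNNs can develop blind spots. In: International Conference on Learning Representations (2021)

[2] Eckart, C., Young, G.: The approximation of one matrix by another of lower rank. Psychometrika **1**, 211–218 (1936)

[3] Hanin, B.: Universal function approximation by deep neural nets with bounded width and ReLU activations. Mathematics **7**(10), 992 (2019)

[4] He, J., Li, L., Xu, J.: Approximation properties of deep ReLU CNNs. arXiv:2109.00190 (2021)

[5] Hwang, G., Kang, M.: Universal approximation property of fully convolutional neural networks with zero padding. arXiv:2211.09983 (2022)

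[6] Jagadeesan, M., Razenshteyn, I., Gunasekar, S.: Inductive bias of multi-channel linear convolutional networks with bounded weight norm. arXiv:2102.12238 (2021)

[7] Kohn, K., Merkh, T., Montúfar, G., Trager, M.: Geometry of linear convolutional networks. arXiv:2108.01538 (2021)

[8] Lee, S.U.: Design of SVD/SGK convolution filters for image processing. USCIPI Report 950, University of Southern California (1980)

[9] Martucci, S.A.: Symmetric convolution and the discrete sine and cosine transforms. IEEE Transactions on Signal Processing **42**(5), 1038–1051 (1994). Background on the symmetric extensions used in Section 4.

[10] Strang, G.: The discrete cosine transform. SIAM Review **41**(1), 135–147 (1999)

[11] Zhou, D.X.: Universality of deep convolutional neural networks. Applied and Computational Harmonic Analysis **48**(2), 787–794 (2020)
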